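# Byzantine Selection under Nested Quotas in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Byzantine Selection Problem, $n$ agents report positive values, an adversary secretly makes $t$ of them worthless, and a lottery must pick $\ell$ agents so as to maximize the worst-case expected total. Constantinescu and Wattenhofer solved it in linear time for sorted values. We extend their theorem by replacing either one of the two cardinality bounds with an arbitrary system of nested upper quotas, that is, a laminar matroid. The quotas may limit how many agents are selected from each group, or how many agents in each group are byzantine. For sorted values, we sample from an exactly optimal lottery in expected time $O(n)$, however deeply the groups are nested. For bounded depth, which includes the original problem, the time is linear in the worst case. The same bounds hold when byzantine agents retain part of their value, given suitably sorted input. Allowing unrelated quota systems on both sides makes the problem at least as hard as solving general matrix games.

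## 1 Introduction

Classical Athens filled its Council of Five Hundred by lot. The lottery obeyed quotas: each of the ten tribes had fifty seats, which were divided further among its demes. Nested quotas remain common in admissions, hiring and procurement. This paper asks how to run such a lottery when some candidates lie about their worth.

Consider a puzzle. A host displays boxes labelled $12, 6, 5$ on an upper shelf and $4, 2$ on a lower shelf. One of the five is empty, and the rest hold what their labels say. You may open one box per shelf. How much can you guarantee in expectation?

Taking the best box on each shelf guarantees only $4$. Playing the optimal single-box lottery of [6] on each shelf separately guarantees $64/9\approx 7.11$. It is better to open $12$ with probability $1/3$, open $6$ otherwise, and always open $4$. Each of these three boxes then contributes $4$, so at least $8$ survives. This is optimal. If the host empties $12$, $6$ and $4$ with probabilities $7/12$, $1/6$ and $1/4$, the expected contents are $5,5,5$ above and $3,2$ below.

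Notice that box $5$ is never opened, while the less valuable box $4$ always is. Without shelves, some optimal lottery has expected contributions that decrease along with the labels. The known linear-time algorithms [6, 9] are built on this ordering, and a single division into groups destroys it.

Groups matter on the adversary's side too. A buyer may believe that at most ten bidders are fraudulent, with at most three in any country and at most one behind any broker. Keeping only the number ten throws away information that could improve the guarantee.

**The Problem.** We are given boxes with values $v_1\ge\dots\ge v_n>0$ and a family of groups, any two of which are nested or disjoint. Each group has an upper quota. Under *selection quotas*, the opened set must respect the quotas, and any $t$ boxes may be byzantine. Under *corruption quotas*, any $\ell$ boxes may be opened, and the byzantine set must respect the quotas. With a single group, both variants become the problem of [6].

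**Our Contribution.** We solve both variants exactly in expected time $O(n)$, and deterministically in time $O(nd\log d)$ when the nesting depth is $d$. The main theorem of [6] is the case $d=2$. Like that paper, we assume sorted values and search for an optimal water level. The new step is to shrink the instance during the search. After expected linear work, a constant fraction of the hierarchy can be removed without changing the objective near the optimum. We also handle byzantine boxes that are only partly empty, and explain why only one side is given quotas.

## 2 Related Work

**Byzantine Selection.** Constantinescu and Wattenhofer [6] sample from an optimal lottery in $O(n)$ time and list one in $O(n^2)$ time. We borrow their passage to marginals and their picture of a water level. Replacing a corruption threshold by a family of corruptible sets follows the general adversary structures of Hirt and Maurer [16].

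**Security Games.** The problem without quotas is a zero-sum additive security game. Korzhyk, Conitzer and Parr [17] solve such games, even general-sum ones, in quadratic time. Emadi and Bhattacharya [9] gave an earlier linear-time algorithm for the game of [6]. Clanin and Bhattacharya [5] point out that the ordering behind it fails when protection is partial. Bahamondes and Dahan [1] solve a related game with capacitated locations in quadratic time. These papers do not treat a hierarchy of quotas.

**Games on Matroids.** Szeszlér [22] and Baïou and Barahona [2] give strongly polynomial algorithms for a game between a matroid base and a single element. Hellerstein and Lidbetter [15] study a polymatroid version, and Xu [23] reduces games on arbitrary set systems to best responses. These works allow more general constraints than ours, but the opponent picks one element, and their general algorithms are far from linear.

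**Linear Programming.** Our problems are linear programs with $O(n)$ variables and constraints. The recent strongly polynomial algorithms for linear programming therefore apply, with a large exponent [24]. Block-structured programs of bounded depth admit near-linear algorithms, with polylogarithmic factors that grow with the depth [7]. We know of no earlier linear bound for our problems, even for disjoint groups.

**Parametric Search.** Dualizing a cardinality bound into one parameter is standard [3, 21]. For a fixed parameter, our problem is solved by the polymatroid greedy rule [8]. We use prune-and-search [19] and tree contraction [20]. Related combinations give linear-time parametric algorithms for other problems on trees and tree-like graphs [10, 11]. The slope condition in Definition 6 plays the role of the monotonicity assumption in parametric maximum flow [14]. What we add is a set of reductions that preserve this condition and always remove a constant fraction of the instance.

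## 3 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. For a vector $x$, let $x(X)=\sum_{i\in X}x_i$ and $|x|=x([n])$. The *marginals* of a distribution over subsets of $[n]$ are the probabilities with which it includes each box.

**Quotas.** A *quota system* is a family of nonempty subsets of $[n]$, called *groups*, any two nested or disjoint, with an integer $r_X\ge0$ for each group $X$. It is given as a tree. A set $S$ is *admissible* if $|S\cap X|\le r_X$ for every group. Without loss of generality, $[n]$ and all singletons are groups, and singleton quotas are at most $1$. There are fewer than $2n$ groups. The *depth* $d\ge2$ is the largest number of groups containing one box.

**Problem Definition.** Opening $S$ when $B$ is byzantine pays $v(S\setminus B)$. The adversary knows the lottery $\pi$ but not its outcome, so we maximize
$$\mathit{value}(\pi)=\min_B\ \mathbb E_{S\sim\pi}[v(S\setminus B)].$$
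Under selection quotas, $S$ is admissible and $|B|=t$. Under corruption quotas, $|S|=\ell$ and $B$ is admissible. Here $1\le t,\ell<n$.

**Model.** We use a RAM with unit-cost real arithmetic and $O(\log n)$-bit indices, which can draw uniform numbers from $[0,1)$. We rely on two published tools. Medians, and hence weighted medians, can be found in linear time [4]. On a fixed rooted tree with $N$ nodes, any online sequence of $O(N)$ operations "deactivate a node" and "find the lowest active ancestor of a node" takes $O(N)$ time [13].

## 4 Results and Technical Overview

We first reduce the game to maximizing a concave function of one variable, the water level $E$. Each box releases an amount of water that depends on $E$. The water travels toward the root of the quota tree, and each group spills its least valuable excess. Section 5 evaluates one level in linear time.

The difficulty is that we can afford only a constant number of evaluations on the full instance. In Section 6 we show that, as $E$ grows, each box passes through at most four states, in a fixed order. An expected constant number of probes then confines the optimum to an interval on which almost no box changes state. Boxes that deliver all or none of their water can be removed. It may happen that nearly all boxes deliver only part of it. In that case, after redundant quotas are merged, many boxes lie between two tight quotas. This determines their amounts, so they can be removed too.

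**Theorem 1.** *Let the values be sorted, and let the quota system have depth $d$. Under either selection or corruption quotas, the marginals of a value-maximizing distribution, and of an optimal mixed strategy for the adversary, can be computed*

*(a) in expected time $O(n)$, independently of $d$, by an algorithm that is always correct;*

*(b) deterministically in time $O(nd\log d)$.*

*Each sample then takes $O(n)$ time. An optimal distribution on at most $n+1$ sets can be listed in $O(n\log n)$ further time, with each set described by its difference from the previous one.*

The method also covers the interval uncertainty of [3], where a lie may be an exaggeration.

**Theorem 2.** *Suppose a byzantine box $i$ contains a known amount $w_i\in[0,v_i)$. Assume that the $2n$ numbers $v_i,w_i$ are given in one sorted list (for selection quotas), or that the differences $v_i-w_i$ are sorted (for corruption quotas). Then a value-maximizing distribution can be computed, sampled and listed within the bounds of Theorem 1.*

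Quotas on both sides lead to a different kind of problem.

**Proposition 3.** *If the two players have separate quota systems, each of depth $3$, then computing optimal marginals for $m^2$ boxes solves an arbitrary $m\times m$ zero-sum matrix game. Apart from sorting, the reduction takes $O(m^2)$ time.*

A two-sided version of Theorem 1 would thus solve all matrix games exactly in $O(m^2\log m)$ time, far beyond what is known. Theorem 2 and Proposition 3 are proved in Appendix A.

## 5 The Case of a Fixed Water Level

### 5.1 From Lotteries to Levels

Expected payoffs depend only on marginals. The marginals of a distribution over admissible sets lie in
$$P=\{p\in\mathbb R^n_{\ge0} : p(X)\le r_X\text{ for all groups }X\}.$$
The converse follows from Madow's systematic sampling [18].

**Lemma 4.** *Every $p\in P$ gives the marginals of a distribution on at most $n+1$ admissible sets, all of size $|p|$ if $|p|$ is an integer. It can be sampled in $O(n)$ time and listed by differences in $O(n\log n)$ time.*

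*Proof.* Order the boxes by a depth-first traversal of the quota tree, so that each group is consecutive. Lay half-open intervals of lengths $p_i$ end to end from $0$. Draw $\xi\in[0,1)$ uniformly, and select the boxes whose intervals meet $\xi+\mathbb Z$. Box $i$ is selected with probability $p_i$. A half-open interval of integer length $r$ contains exactly $r$ points of $\xi+\mathbb Z$, which gives admissibility and the claim about sizes.

The selected set changes only when $\xi$ reaches the fractional part of one of the $n$ right endpoints. Each box enters or leaves at most twice in total. Sorting these changes produces the list. ∎

Both variants are instances of the following game. Fix $b\in\mathbb R^n$ and an integer $1\le k<n$, and let $Q=\{q\in[0,1]^n:|q|=k\}$. One player chooses $p\in P$ to maximize, and the other chooses $q\in Q$ to minimize,
$$U(p,q)=\sum_i\big(v_i(1-q_i)p_i+b_iq_i\big).$$

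- For selection quotas, take $b=0$ and $k=t$. If $S$ has marginals $p$ and $B$ has marginals $q$, the payoff is $U(p,q)$.
- For corruption quotas, take $b=v$ and $k=n-\ell$. If $B$ has marginals $p$ and $S$ has marginals $1-q$, the payoff is $|v|-U(p,q)$.

Lemma 4, with a single quota, also implements $q$ and $1-q$. It therefore suffices to find a saddle point of $U$. Define
$$u_i(E)=\frac{b_i+E}{v_i},\qquad H(E)=\max_{p\in P}\sum_i v_i\min\{p_i,u_i(E)\}-kE.$$
The maximand is jointly concave and piecewise linear, so $H$ is concave and piecewise linear. Put $R=v_1+\max_i|b_i|$. The slope of $H$ is $n-k>0$ below $-R$ and $-k<0$ above $R$, so its maximum is attained in $[-R,R]$.

A minimum is at most a convex combination. Hence, for all $p\in P$ and $q\in[0,1]^n$,
$$\sum_i v_i\min\{p_i,u_i(E)\}-kE\ \le\ U(p,q)+(|q|-k)E. \tag{1}$$
Thus the line $\Lambda_q(E)=\max_{p\in P}U(p,q)+(|q|-k)E$ lies on or above $H$. Say that $q$ *certifies* $E$ if $\Lambda_q(E)=H(E)$.

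**Lemma 5.** *Suppose $p$ attains $H(E)$, and $q^-,q^+$ certify $E$, with $|q^-|\ge k\ge|q^+|$. Let $q$ be a convex combination of $q^-$ and $q^+$ with $|q|=k$. Then $(p,q)$ is a saddle point of $U$.*

*Proof.* Since $\Lambda_q(E)$ is convex in $q$, we have $\max_{p'\in P}U(p',q)=\Lambda_q(E)\le H(E)$. By (1), $H(E)\le\min_{q'\in Q}U(p,q')$. ∎

### 5.2 Cascades

We need a class of instances that is closed under our reductions. In it, the quotas may also depend on $E$.

**Definition 6.** A *cascade* over a bounded open interval $J$ is a rooted tree in which each node has at most two children. Its internal nodes, which include the root, are *vessels*. Its leaves are listed by increasing index, and have positive values $v_i$ that are non-increasing along the list. We write $i\in X$ if leaf $i$ descends from $X$.

Every node $X$ has an affine *capacity* $c_X(E)$, with slope $\dot c_X$. Vessel capacities are nonnegative on $J$. Put $\kappa_X=\dot c_X$ for vessels and $\kappa_i=\min\{\dot c_i,0\}$ for leaves. Every vessel must satisfy the *slope condition*
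$$\kappa_X\le\sum_{Y\text{ child of }X}\kappa_Y. \tag{2}$$
There is also an affine *offset* $a(E)$. A vector $x\ge0$ is *feasible* at $E$ if $x(X)\le c_X(E)$ for all vessels. The *objective* is
$$G(E)=a(E)+\max_{x\text{ feasible}}\sum_i v_i\min\{x_i,c_i(E)\}.$$

Like $H$, the function $G$ is concave and piecewise linear on $J$. By induction, (2) gives $\kappa_X\le0$ for every node. We write $N$ for the number of nodes and often omit the argument $E$.

The *initial cascade* has a vessel of capacity $r_X$ for each group $X$. Under the vessel $\{i\}$ hangs a leaf of value $v_i$ and capacity $u_i$. To obtain at most two children per node, we insert *auxiliary* vessels, each with capacity one more than the sum of its children's capacities. The offset is $-kE$, and $J=(-2R,2R)$. All $\kappa_X$ are zero, $N=O(n)$, the feasible set is $P$, and $G=H$.

Fix $E\in J$. Let each leaf $i$ release $c_i^+$ units of water of colour $i$. Each vessel $X$ collects the water of its children and passes on as much as possible, up to $c_X$ units. It spills the excess, largest colours first. The *flow* $p$ records the amount $p_i$ of colour $i$ passed on by the root. It is feasible. A vessel is *tight* if $p(X)=c_X$. It *blocks* a leaf $i\in X$ if it is tight and $p_j=0$ for all $j\in X$ with $j>i$.

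**Lemma 7.** *The flow can be computed in $O(N)$ time. Every leaf with $p_i<c_i^+$ is blocked by some vessel.*

*Proof.* One bottom-up pass gives the total amount that each vessel must spill. Call a vessel active while part of this amount is unassigned. Process the colours from largest to smallest. For colour $i$, repeatedly find its lowest active ancestor and assign to it as much of the remaining colour as possible. What is left when no active ancestor remains is $p_i$. This follows the spilling rule at every vessel. Each step finishes a colour or deactivates a vessel, so the total time is $O(N)$ by [13].

If $p_i<c_i^+$, take the highest ancestor $X$ of $i$ that spills some colour at most $i$. It passes on exactly $c_X$ units, all of colours at most $i$, and none of them is spilled later. So $X$ blocks $i$. ∎

**Lemma 8.** *The flow attains $G(E)$. In the initial cascade, a vector certifying $E$ can be computed in $O(N)$ time.*

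*Proof.* For a tight vessel $X$, let $\theta_X=\min\{v_j:j\in X,\ p_j>0\}$. If this set is empty, let $\theta_X$ be the largest leaf value. Let $\lambda_i$ be the largest $\theta_X$ over tight vessels containing $i$, or $0$ if there is none. Set
$$q_i=\begin{cases}1&c_i\le0,\\ (1-\lambda_i/v_i)^+&c_i>0.\end{cases}$$
Two passes over the tree compute these numbers. They have three properties.

1. $v_i(1-q_i)\le\lambda_i$, with equality if $p_i>0$. Indeed, $p_i>0$ implies $c_i>0$ and $\lambda_i\le v_i$.
2. $(1-q_i)p_i+q_ic_i=\min\{p_i,c_i\}$. This is clear if $c_i\le0$ or $p_i=c_i$. Otherwise $i$ is blocked, so $\lambda_i\ge v_i$ and $q_i=0$.
3. $\sum_i\lambda_ix_i\le\sum_i\lambda_ip_i$ for feasible $x$. For each $z>0$, the set $\{i:\lambda_i\ge z\}$ is a disjoint union of the leaf sets of tight vessels, so $x$ puts no more mass on it than $p$. Integrate over $z$.

Consequently, for every feasible $x$,
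$$\sum_i v_i\min\{x_i,c_i\}\le\sum_i v_i\big((1-q_i)x_i+q_ic_i\big)\le\sum_i(\lambda_ip_i+v_iq_ic_i)=\sum_i v_i\min\{p_i,c_i\}.$$
Thus $p$ is optimal. In the initial cascade, the second sum equals $U(x,q)+|q|E$, so $\Lambda_q(E)\le H(E)$. ∎

Quantities that depend on $E$ are only added, subtracted, scaled by constants and compared. We can therefore run these computations at $E\pm\varepsilon$ for an infinitesimal $\varepsilon>0$, by comparing numbers $y+z\varepsilon$ lexicographically. This gives both one-sided slopes of $G$ in $O(N)$ time. To *probe* $E\in J$ is to compute these slopes. Either $E$ is a maximizer and the search ends, or we replace $J$ by the open part on the side of $E$ that contains the maximizers.

## 6 Finding the Best Water Level

Throughout this section, $J=(\alpha,\omega)$ contains a point maximizing $G$ over $J$. We alternate between narrowing $J$ and shrinking the cascade.

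### 6.1 Narrowing the Interval

At a given level, a leaf is *dry* if $c_i\le0$. Otherwise it is *full* if $p_i=c_i$, *empty* if $p_i=0$, and *partial* if $0<p_i<c_i$. A *formula* is a binary tree whose inputs are affine functions of $E$ and whose gates are $+$, $\min$ and $\max$.

**Lemma 9.** *For each leaf $i$, we can build in $O(N)$ time a formula $g_i$ such that $p_i=\min\{c_i^+,g_i^+\}$ on $J$. Both $g_i$ and $g_i-c_i$ are non-increasing.*

*Proof.* Let $m_Y^j$ be the amount of colours at most $j$ that node $Y$ passes on. For a leaf $h$, it is $c_h^+$ if $h\le j$, and $0$ otherwise. For a vessel,
$$m_X^j=\min\Big\{c_X,\sum_{Y\text{ child of }X}m_Y^j\Big\}.$$
By (2) and induction, every slope of $m_Y^j$ is at least $\kappa_Y$.

Let $X_1,\dots,X_s$ be the vessels above $i$, from its parent to the root. Let $Y_h$ be the child of $X_h$ off this path, and put $o_h=m_{Y_h}^{i-1}$. If there is no such child, take $o_h=\kappa_{Y_h}=0$. Define
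$$g_i=\min_{1\le h\le s}\big(c_{X_h}-o_1-\dots-o_h\big).$$
If $g_i\ge0$, no vessel on the path spills a colour below $i$. The $h$-th term is then the room that $X_h$ leaves for colour $i$, so $p_i=\min\{c_i^+,g_i\}$. If $g_i<0$, the lowest vessel with a negative term spills a colour below $i$. It passes on none of colour $i$, so $p_i=0$.

Summing (2) along the path gives $\dot c_{X_h}\le\kappa_i+\kappa_{Y_1}+\dots+\kappa_{Y_h}$. Every slope of $g_i$ is therefore at most $\kappa_i=\min\{\dot c_i,0\}$. This proves both monotonicity claims.

Finally, the nested form $g_i=\min\{c_{X_1},\min\{c_{X_2},\dots\}-o_2\}-o_1$ uses each $o_h$ once, and the subtrees $Y_h$ are disjoint. Pushing the minus signs to the inputs gives a formula of size $O(N)$. ∎

A leaf that is not dry is thus full exactly when $g_i-c_i\ge0$, and not empty exactly when $g_i>0$. For a non-increasing $f$, the *switch point* of the condition $f\ge0$ (or $f>0$) is the supremum of the levels in $J$ where it holds, or $\alpha$ if there are none. The next lemma combines [19] and [20], and is proved in Appendix A.

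**Lemma 10.** *If a formula with $M$ inputs computes a non-increasing function, either switch point can be found deterministically in $O(M)$ time.*

Call a leaf *stable* if its state is constant on $J$. Call a vessel $X$ with a single child $Y$ *stable* if $c_X-c_Y$ does not take both positive and negative values on $J$. Vessels with two children are always stable.

**Lemma 11.** *In expected time $O(N)$, we can either find a maximizer, or narrow $J$ and mark at most $N/60$ nodes so that all unmarked nodes are stable.*

*Proof.* First collect the zero of $c_i$ for each leaf, and the zero of $c_X-c_Y$ for each vessel with one child, ignoring constant functions. Probe the median of the points lying in $J$, and repeat until at most $N/120$ remain. This takes $O(1)$ probes. Mark the nodes that own the remaining points. All unmarked vessels are now stable, and each unmarked leaf is either always dry or never dry on $J$.

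Each unmarked leaf that is never dry has the two conditions $g_i-c_i\ge0$ and $g_i>0$. Call a condition *pending* if it is not constant on the current interval, or equivalently if its switch point lies inside it. By monotonicity, the flows at $\alpha+\varepsilon$ and $\omega-\varepsilon$ identify all pending conditions in $O(N)$ time.

Choose a pending condition uniformly at random, compute its switch point by Lemmas 9 and 10, and probe it. With probability at least $1/2$, at least a quarter of the pending switch points are at most the chosen one, and at least a quarter are at least it. In that event, at most three quarters remain pending, whichever side we keep. We start with at most $2N$ conditions, so after an expected $O(1)$ repetitions at most $N/120$ remain. Mark their leaves. ∎

### 6.2 Shrinking the Cascade

**Lemma 12.** *Suppose $N>2$, at most $N/60$ nodes are marked, and all other nodes are stable. In $O(N)$ time, we can construct a possibly empty cascade with at most $119N/120$ nodes and the same objective on $J$.*

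*Proof.* Let $L$ count the leaves and $W$ the vessels with one child. There are $L-1$ vessels with two children, so $N=2L-1+W$.

*Case 1: $W\ge N/30$.* At least $N/60$ vessels with one child are unmarked. Take those at even depth or those at odd depth, whichever are more. Together with their children, they form at least $N/120$ disjoint pairs $(X,Y)$. For each pair, put $Y$ in the place of $X$ and give it capacity $\min\{c_X,c_Y\}$. By stability, this equals one of the two affine functions on all of $J$. Since $N>2$, the root remains a vessel.

If $Y$ is a vessel, the feasible set is unchanged. If $Y$ is a leaf $i$, then truncating $x_i$ at $c_X\ge0$ shows that the objective is unchanged. Condition (2) at $X$ gives $\dot c_X\le\dot c_Y$, and the new slope is one of these two. It is at most $\dot c_Y$, so (2) holds at the merged node if that is a vessel. The merged node's $\kappa$ is at least $\kappa_X$, so (2) also holds at its parent.

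*Case 2: $W<N/30$.* One flow computation gives the states of all unmarked leaves. Call an unmarked leaf *settled* if it is dry, empty or full. Its flow is $0$ throughout $J$, or $c_i$ throughout $J$. Call a vessel *pinned* if it has two children, one of which is an unmarked partial leaf.

If distinct leaves $i$ and $j$ are partial, then a vessel that blocks $i$ and contains $j$ forces $j<i$, because $p_j>0$. So a blocker of $i$ and a blocker of $j$ cannot both contain both leaves. By Lemma 7, this has two consequences.

- Two partial leaves are never siblings.
- A pinned vessel $X$ with a pinned parent is tight throughout $J$. To see this, let $i$ and $j$ be the partial leaf children of $X$ and of its parent. Every blocker of $j$ contains both leaves, so the blocker of $i$ must be $X$ itself.

Call the partial leaf $i$ of a pinned vessel $X$ *squeezed* if the parent of $X$ and the other child $Y$ of $X$ are both pinned. Then $X$ and $Y$ are tight, so $p_i=c_X-c_Y$ throughout $J$.

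We now count. Let $D$, $T$ and $K$ be the numbers of settled, squeezed and marked leaves. There are at least $L-D-K-W$ pinned vessels, and hence at most $D+K+2W-1$ unpinned ones. A pinned vessel has a squeezed leaf unless it is the root, is adjacent to an unpinned vessel, or has a settled or marked leaf child. Each vessel has at most three neighbours, so
$$T\ge(L-D-K-W)-1-3(D+K+2W-1)-(D+K)\ge L-5D-5K-7W.$$
Since $L\ge(N-W)/2$,
$$5(D+T)\ge\frac N2-\frac{15}{2}W-5K\ge\frac N2-\frac N4-\frac N{12}=\frac N6.$$

Delete all these $D+T\ge N/30$ leaves. For each of them, subtract the affine function $p_i$ from the capacities of its ancestors, and add $v_i\min\{p_i,c_i\}$, also affine on $J$, to the offset. Then discard the vessels with no leaves left below them. One bottom-up pass does all of this. At each level we have fixed some coordinates of an optimal solution. The objective is therefore unchanged, and vessel capacities stay nonnegative.

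It remains to check (2). Write it as $\delta_X\le0$, where $\delta_X=\kappa_X-\sum_Y\kappa_Y$. Deleting a leaf $i$ changes $\delta$ only at its parent $X$, where it adds $\kappa_i-\dot p_i$. If $i$ is settled, then $\dot p_i\in\{0,\dot c_i\}$, so this change is nonpositive. If $i$ is squeezed, it is the only leaf child of $X$, and the new value is
$$(\dot c_X-\dot c_Y-\kappa_i)+\kappa_i-(\dot c_X-\dot c_Y)=0.$$
So (2) holds after the deletions, with empty sums read as zero, and all $\kappa$ remain nonpositive. Discarding a subtree $Y$ with no leaves left adds $\kappa_Y\le0$ to its parent's $\delta$, which preserves (2). ∎

### 6.3 Putting It Together

**Lemma 13.** *If the objective of a cascade attains its maximum in $J$, a maximizer can be found in expected time $O(N)$.*

*Proof.* Apply Lemmas 11 and 12 alternately until a maximizer is found or at most two nodes remain. In the latter case, the objective is $a$ or $a+v_i\min\{c_X,c_i\}$, and we maximize it directly. The expected time is $\sum_{j\ge0}O\big((119/120)^jN\big)=O(N)$. ∎

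The only random step is the choice of a pending condition. For shallow quota systems it can be avoided, as Appendix A shows.

**Lemma 14.** *For the initial cascade of a quota system of depth $d$, a maximizer can be found deterministically in time $O(nd\log d)$.*

*Proof of Theorem 1.* Find a maximizer $E^*$ of $H$ by Lemma 13 or 14. Return to the initial cascade, compute the flow $p$ at $E^*$, and apply Lemma 8 at $E^*\pm\varepsilon$ to obtain $q^\pm$.

These two vectors depend on the level only through the outcomes of comparisons. Hence $q^+$ certifies all levels slightly above $E^*$, and by continuity it certifies $E^*$. Moreover, $|q^+|-k$ is the right slope of $H$ at $E^*$, so $|q^+|\le k$. Likewise $q^-$ certifies $E^*$ and $|q^-|\ge k$. Lemma 5 gives a saddle point, and Lemma 4 turns it into distributions. ∎

## 7 Conclusion and Future Work

For sorted values, Byzantine selection can be solved in expected linear time when one player faces an arbitrary hierarchy of upper quotas. We do not know whether a deterministic algorithm achieves this at unbounded depth. Our algorithm uses the sorted order to compute flows, and on unsorted input it takes expected time $O(n\log n)$. Removing the logarithm is open, as is handling lower quotas in linear time. Finally, Proposition 3 relies on the two players' groups crossing each other. The case where both have quotas on the same hierarchy may be much easier.

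## A Omitted Proofs

**Proof of Lemma 10.** We maintain a closed interval $I$ containing the switch point, initially $[\alpha,\omega]$, and a shrinking formula that agrees with the original one on $I$. The output wire of each node carries a *clamp*
$$x\mapsto\min\{\max\{x+\sigma_1,\sigma_2\},\sigma_3\}.$$
Its parameters are affine in $E$, except that $\sigma_2=-\infty$ and $\sigma_3=+\infty$ are allowed. Initially every clamp is the identity.

For fixed $E$, clamps are closed under adding a number $z$ and under taking the minimum or maximum with $z$. Addition shifts all three parameters. The minimum replaces $\sigma_3$ by $\min\{\sigma_3,z\}$. The maximum replaces $\sigma_2$ and $\sigma_3$ by their maxima with $z$. Clamps are therefore closed under composition.

Consider a gate with an input as one of its children. We can remove both and connect the other child directly to the gate's output, replacing three wires by one. For each $E$, the new wire carries a clamp. Its parameters are expressions of constant size in affine functions, so they have $O(1)$ breakpoints, computable in constant time. If none of these lies in the interior of $I$, the parameters are affine on $I$ and the removal is allowed.

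Suppose $M\ge2$ inputs remain. At least $M/2$ gates have an input child. Choosing the more frequent parity of depth gives at least $M/4$ such gates whose removals use disjoint wires. Collect their $O(M)$ breakpoints. Evaluate the formula at the median of those interior to $I$, and use monotonicity to keep the side containing the switch point. After $O(1)$ repetitions, at most $M/8$ breakpoints remain in the interior. At least $M/8$ removals are then allowed.

Each round takes $O(M)$ time and removes an eighth of the inputs, so the total time is linear. At the end, one clamped input remains. It has $O(1)$ linear pieces, from which we read off the switch point. ∎

**Proof of Lemma 14.** When Lemma 12 merges two nodes, call the result auxiliary only if both were. Every root-to-leaf path then contains at most $d$ non-auxiliary vessels at all times.

Every auxiliary vessel $X$ satisfies $c_X>\sum_Yc_Y^+$ on $J$, summed over its children. This holds initially. A merge cannot increase a child's capacity, and merging two auxiliary vessels retains the capacity of the lower one. Deleting a leaf $i\in X$ lowers the left side by $p_i$ and the right side by at least $p_i$. Discarding a subtree cannot increase the right side.

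For a vessel $X$, put $f_X^j=c_X-\sum_Ym_Y^j$, again summed over its children. This is non-increasing in $j$. By (2) and the slope bound in Lemma 9, it is also non-increasing in $E$. By the spilling rule, a leaf $i$ that is not dry is

- full exactly when $f_X^i\ge0$ for all vessels $X\ni i$;
- not empty exactly when $f_X^{i-1}>0$ for all vessels $X\ni i$.

Auxiliary vessels always satisfy both conditions.

We replace the random stage of Lemma 11 by the weighted-median search for sorted lists [12]. For each non-auxiliary vessel $X$, the switch points of its two conditions form two monotone lists indexed by $i\in X$. The lists have at most $2dN$ entries in total, and their index sets can be built in $O(dN)$ time. Entries are computed only on demand. By Lemma 10, one entry costs time linear in the size of the subtree of $X$. One entry from every list therefore costs $O(dN)$.

Keep in each list a contiguous range containing all its entries that lie in the current $J$. Compute the middle entry of each nonempty range. Let $E$ be the median of these entries, weighted by the lengths of the ranges, and probe $E$ if it lies in $J$. Unless the search ends, $J$ now lies on one side of $E$. The lists whose middle entries are at $E$ or on the other side carry at least half the weight, and each loses at least half its range.

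The total length thus falls by at least a quarter. After $O(\log d)$ steps, at most $N/120$ entries remain. Marking their leaves gives the conclusion of Lemma 11 in time $O(Nd\log d)$. Summing over rounds as in Lemma 13 proves the claim. ∎

**Proof of Theorem 2.** Put $\Delta_i=v_i-w_i>0$. Under corruption quotas, the payoff is
$$\sum_i(1-q_i)(v_i-\Delta_ip_i)=|v|-\sum_i\big(\Delta_i(1-q_i)p_i+v_iq_i\big).$$
This is the game of Section 5.1 with values $\Delta_i$, $b=v$ and $k=n-\ell$, which we have solved.

Under selection quotas, the adversary removes the $t$ largest numbers $\Delta_ip_i$. Their sum is $\min_{E\ge0}\big(tE+\sum_i(\Delta_ip_i-E)^+\big)$, with the minimum attained at the $t$-th largest. We must therefore maximize
$$\sum_i\big(v_ip_i-(\Delta_ip_i-E)^+\big)-tE \tag{3}$$
over $p\in P$ and $E\ge0$. As a function of $p_i$, the $i$-th term has slope $v_i$ up to $E/\Delta_i$ and slope $w_i$ afterwards.

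Modify the initial cascade by hanging two leaves under $\{i\}$. One has value $v_i$ and capacity $E/\Delta_i$. The other, omitted if $w_i=0$, has value $w_i$ and capacity $1$. Condition (2) still holds. For $E\ge0$, the objective $G(E)$ is the maximum of (3) over $P$. Its slope is $\sum_iv_i/\Delta_i-t>0$ for $E<0$, and $-t$ for $E>v_1$, so its maximizers lie in $[0,v_1]$.

Lemma 13 and the proof of Lemma 14 apply unchanged. At a maximizer, adding the flows of the two leaves of each box gives optimal marginals, and Lemma 4 implements them. ∎

**Proof of Proposition 3.** Add a constant to the payoff matrix $A$ to make its entries positive. Create a box $(i,j)$ of value $1/A_{ij}$ for each entry. At most one box per row may be opened, and at most $m-1$ boxes per column may be byzantine.

Against marginals $p$, the adversary leaves only the smallest contribution in each column. The value is thus $\sum_jx_j$, where $x_j=\min_ip_{ij}/A_{ij}$, and the row quotas imply $Ax\le\mathbf 1$. Conversely, any $x\ge0$ with $Ax\le\mathbf 1$ gives feasible marginals $p_{ij}=A_{ij}x_j$ of value $\sum_jx_j$. Optimal marginals therefore yield a solution of
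$$\max\Big\{\sum_jx_j:\ Ax\le\mathbf 1,\ x\ge0\Big\}.$$
Normalizing this solution gives a distribution $y$ minimizing $\max_i(Ay)_i$, which is an optimal strategy for the column player. The row player is handled in the same way using $-A^{\mathsf T}$. ∎
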